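# LASSO Isotone Thresholding by Completing the Square

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LASSO Isotone (LISO) estimator of Fang and Meinshausen fits an additive isotonic model under a total variation penalty. It rests on one main result: with a single covariate, the estimate is the ordinary isotonic regression, Winsorized at two explicit levels. We prove this result, including the formulae for the levels, by completing a square. The only property of isotonic regression we use is its definition as the nearest monotone vector to the data. The argument also covers ties, observation weights and partial orders. We add a short deterministic proof that the resulting backfitting algorithm converges, for every order of updates and every penalty level.

## 1 Introduction

In many regression problems the direction of each covariate's effect is known, while its shape is not. The additive isotonic model of Bacchetti [1989] expresses this by writing

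$$Y_i=\sum_{k=1}^p f_k\big(X_i^{(k)}\big)+\varepsilon_i,\qquad i=1,\dots,n,$$

with each $f_k$ nondecreasing. For $p=1$, the least squares fit is computed by the Pool Adjacent Violators Algorithm (PAVA) of Ayer et al. [1955]. For larger $p$, one can apply PAVA to each covariate in turn, a procedure analysed by Mammen and Yu [2007].

To obtain sparse fits in high dimensions, Fang and Meinshausen [2010] penalise the total variation of each component. Their method is practical because the penalised univariate fit is just the PAVA fit with both tails cut off. Their proof of this has three stages. A splicing argument, by contradiction and in two cases, solves isotonic regression between fixed bounds. The penalised problem is reduced to that one. Finally, the block-average structure of the PAVA fit is used to write the loss as a function of the bounds, and this function is differentiated.

Related results have appeared since. Wu et al. [2015] study the same penalty as a remedy for inconsistency at the boundary. Luss and Rosset [2017] and Chen et al. [2020, Proposition 5.3] obtain thresholding results on partially ordered sets. Yu [2013] gives a subdifferential criterion for the proximal map of a sum to be a composition of proximal maps, and the thresholding theorem is an identity of this kind. The closest argument to ours is that of Németh and Németh [2012], who show that nonnegative isotonic regression is the positive part of isotonic regression. They observe that the part kept and the part removed are both monotone, and then apply Moreau's decomposition theorem for polar cones twice.

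We use the same observation more directly. Because the removed tails form a monotone vector, they can be *added to any competing fit*. This turns a competitor of the Winsorized fit into a competitor of the PAVA fit, which is optimal by definition.

Section 2 sets out the optimisation problem, and Section 3 states the thresholding and convergence theorems. Section 4 gives some variations, and Section 5 compares the argument with the alternatives. The proofs are in the appendix, and they rely on none of the works cited.

## 2 The LISO Optimisation

We identify each component with its vector of fitted values. Let

$$\mathcal M_k=\big\{v\in\mathbb R^n: v_i\le v_j\text{ whenever }X_i^{(k)}\le X_j^{(k)}\big\},\qquad \mathcal F_k=\Big\{v\in\mathcal M_k:\sum_i v_i=0\Big\},$$

and write $\Delta(v)=\max_i v_i-\min_i v_i$. Nothing is lost in this identification. A nondecreasing function with fitted values $v$ has total variation at least $\Delta(v)$, and a step function interpolating $v$ attains this bound. As in Fang and Meinshausen [2010], uniqueness refers to fitted values.

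**Definition 2.1.** For a centred response $Y\in\mathbb R^n$ and $\lambda\ge0$, a *LISO solution* is a minimiser over $\mathcal F_1\times\dots\times\mathcal F_p$ of

$$L_\lambda(f_1,\dots,f_p)=\frac12\Big\|Y-\sum_{k=1}^p f_k\Big\|^2+\lambda\sum_{k=1}^p\Delta(f_k).\tag{2.1}$$

A solution always exists. For $\lambda>0$ the sublevel sets are compact, and for $\lambda=0$ the cone $\mathcal F_1+\dots+\mathcal F_p$ is finitely generated, hence closed.

## 3 Thresholding and Backfitting

### 3.1 Thresholding the PAVA fit

Take $p=1$, write $\mathcal M=\mathcal M_1$, and allow $Y$ to have any mean $\overline Y$. The PAVA fit $u$ is the unique nearest point to $Y$ in the closed convex cone $\mathcal M$. Put

$$\lambda_*=\frac12\sum_{i=1}^n|u_i-\overline Y|.$$

The following statement contains Theorems 1 and 2 of Fang and Meinshausen [2010].

**Theorem 1.** *For $\lambda\ge\lambda_*$, let $A_\lambda=B_\lambda=\overline Y$. For $0\le\lambda<\lambda_*$, let $A_\lambda$ and $B_\lambda$ solve*

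$$\sum_{i=1}^n(A_\lambda-u_i)_+=\lambda=\sum_{i=1}^n(u_i-B_\lambda)_+,\tag{3.1}$$

*with the convention that $A_0=\min_i u_i$ and $B_0=\max_i u_i$.*

*(a) The thresholds are well defined, continuous and piecewise linear in $\lambda$, and satisfy $A_\lambda\le\overline Y\le B_\lambda$. Moreover, $A_\lambda$ is nondecreasing and $B_\lambda$ is nonincreasing.*

*(b) The unique minimiser of $L_\lambda$ over $\mathcal M$ is the Winsorized fit*

$$w_i=\min\{\max\{u_i,A_\lambda\},B_\lambda\}.$$

*It has mean $\overline Y$. In particular, for centred $Y$ it is the unique LISO solution.*

**Corollary 2.** *Let the permutation $\pi$ sort the covariate increasingly, and let $S_m=\sum_{i\le m}(Y_{\pi(i)}-\overline Y)$. If $\lambda\ge\max_m|S_m|$, then $A_\lambda=B_\lambda=\overline Y$.*

*Remark 3.1.* The proof is built on the remainder $r=u-w$. For example, take an increasing covariate, $Y=(-2,-4,1,-1,6)$ and $\lambda=2$. Then

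$$u=(-3,-3,0,0,6),\qquad w=(-2,-2,0,0,4),\qquad r=(-1,-1,0,0,2).$$

The remainder is monotone, and (3.1) says that each of its tails has mass $\lambda$. The first fact handles the sum of squares, and the second handles the penalty.

### 3.2 Convergence of backfitting

Return to general $p$ and centred $Y$. LISO-backfitting starts from any feasible $f^0$ and proceeds in sweeps. Each sweep visits every $k$ once, and replaces $f_k$ by the fit of Theorem 1 to the partial residual $Y-\sum_{j\ne k}f_j$. This residual is centred, so the update minimises $L_\lambda$ over $f_k\in\mathcal F_k$. Write $f^m$ for the state after $m$ sweeps.

**Theorem 3.** *For every $\lambda\ge0$, and whatever order is used in each sweep, $L_\lambda(f^m)$ decreases to the global minimum of (2.1). If the LISO solution is unique, then $f^m$ converges to it.*

*Remark 3.2.* Since the conclusion holds for every sequence of orders, it contains the almost sure statement in Theorem 4 of Fang and Meinshausen [2010]. Their proof treats random orders, refers to Tseng [2001] for a fixed order, and uses compactness of a sublevel set. Compactness can fail at $\lambda=0$, for instance if $X^{(2)}=-X^{(1)}$, and we do not use it.

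*Remark 3.3.* The ideas in our proof of Theorem 3 are known. Backfitting is dual to Dykstra's projection algorithm; see Tibshirani [2017]. Bounding the optimality gap by the movement in one sweep is standard, as in Hong et al. [2017]. The square-summability argument that replaces compactness is adapted from Boyle and Dykstra [1986].

## 4 Extensions and variations

### 4.1 Weights and partial orders

Beyond closedness and convexity, the proof of Theorem 1 uses two properties of $\mathcal M$. It is stable under addition, and under applying one nondecreasing function to every coordinate. Both hold for the monotone vectors on any finite partially ordered set, with or without ties, so the theorem holds there with the same proof.

For observation weights $\omega_i>0$, insert $\omega_i$ in every sum over observations in the theorem and its proof, including means, norms and inner products. No other change is needed.

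### 4.2 Constraints in place of the penalty

Fix any $A\le B$, let $w$ be $u$ Winsorized at these levels, and put $r=u-w$. Again $w,r\in\mathcal M$. Every $v\in\mathcal M\cap[A,B]^n$ has $r_iv_i\le r_iw_i$ for all $i$. So in identity (A.2) below, with $\lambda=0$, both nonconstant terms are minimised over this set at $w$, the first uniquely. Thus $w$ is the isotonic regression between the bounds $A$ and $B$. This recovers the lemma on which the original proof is based.

Similarly, given $0\le\gamma\le\Delta(u)$, Theorem 1(a) provides a $\lambda$ with $B_\lambda-A_\lambda=\gamma$. By part (b), the corresponding $w$ is the unique least squares fit in $\mathcal M$ subject to $\Delta(v)\le\gamma$. This is the bounded isotonic regression considered by Chen et al. [2020].

## 5 Discussion

Once the thresholds are defined, the thresholding theorem comes down to one inequality, (A.1), and one expansion of a square, (A.2). Together they give the existence, uniqueness and form of the solution. The auxiliary bounded problem, the splicing cases, the block averages and the optimisation over thresholds in the original proof are all avoided.

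The shortest alternative we know goes through the criterion of Yu [2013]. That route needs the criterion itself, the proximal map of $\lambda\Delta$, and a check that Winsorizing can only enlarge the normal cone of $\mathcal M$. Identifying the proximal map already amounts to (A.1). Here the other two steps are replaced by the fact that a sum of monotone vectors is monotone. The same fact replaces the polar cones and Moreau's theorem in the argument of Németh and Németh [2012], which treats one fixed bound and no penalty. In particular, our proof of Theorem 1 needs no multipliers, subgradients or projection inequality.

The simplification does rely on the loss being quadratic. We make no claim here about other likelihoods.

## A Appendix: Proofs of theorems

### Proof of Theorem 1

(a) Adding a constant to $u$ keeps it in $\mathcal M$, so cannot bring it closer to $Y$. Hence $u$ has mean $\overline Y$, and

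$$\sum_i(\overline Y-u_i)_+=\sum_i(u_i-\overline Y)_+=\lambda_*.$$

On $[\min_i u_i,\overline Y]$, the function $A\mapsto\sum_i(A-u_i)_+$ increases strictly from $0$ to $\lambda_*$. On $[\overline Y,\max_i u_i]$, the function $B\mapsto\sum_i(u_i-B)_+$ decreases strictly from $\lambda_*$ to $0$. Both are continuous and piecewise linear, and $A_\lambda,B_\lambda$ are their inverses evaluated at $\mu=\min(\lambda,\lambda_*)$. This proves (a).

(b) Let $r=u-w$, so that

$$r_i=(u_i-B_\lambda)_+-(A_\lambda-u_i)_+.$$

Both $w_i$ and $r_i$ are nondecreasing functions of $u_i$, so $w,r\in\mathcal M$.

The positive entries of $r$ sum to $\mu$ and occur where $w$ is largest. The negative entries sum to $-\mu$ and occur where $w$ is smallest. Hence $w$ has the same mean as $u$, and for every $v\in\mathbb R^n$,

$$\langle r,v\rangle\le\mu\Delta(v)\le\lambda\Delta(v),\tag{A.1}$$

with equality throughout at $v=w$. (If $\mu<\lambda$, then $w$ is constant.)

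Now complete the square:

$$L_\lambda(v)=\tfrac12\big\|Y-(v+r)\big\|^2+\big[\lambda\Delta(v)-\langle r,v\rangle\big]+c,\tag{A.2}$$

where $c=\langle r,Y\rangle-\frac12\|r\|^2$ does not depend on $v$. If $v\in\mathcal M$, then $v+r\in\mathcal M$. By the definition of $u$, the first term is therefore smallest exactly when $v+r=u$, that is, when $v=w$. By (A.1), the second term is nonnegative and vanishes at $w$. So $w$ is the unique minimiser. ∎

### Proof of Corollary 2

Relabel the observations so that $\pi$ is the identity. For $v\in\mathcal M$, summation by parts gives

$$\langle Y-\overline Y\mathbf 1,v\rangle=-\sum_{m<n}S_m(v_{m+1}-v_m)\le\lambda\Delta(v).$$

Consequently

$$L_\lambda(v)-L_\lambda(\overline Y\mathbf 1)=\tfrac12\|v-\overline Y\mathbf 1\|^2+\lambda\Delta(v)-\langle Y-\overline Y\mathbf 1,v\rangle\ge0,$$

and so $w=\overline Y\mathbf 1$ by Theorem 1. Both thresholds lie in $[\min_i u_i,\max_i u_i]$, so they are the smallest and largest entries of $w$. Hence both equal $\overline Y$. ∎

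### Proof of Theorem 3

For a tuple $f$ write $|f|=\sum_k\|f_k\|$, and put $a_m=|f^m-f^{m-1}|$. Let $e_k^m$ be the residual $Y-\sum_jf_j$ just after component $k$ is updated in sweep $m$, and let $e^m$ be the residual at the end of that sweep. Then $\|e_k^m-e^m\|\le a_m$.

Just after its update, moving $f_k^m$ a fraction $t$ of the way to any $g_k\in\mathcal F_k$ cannot lower the loss. Using convexity of $\Delta$, dividing by $t$ and letting $t\downarrow0$, we obtain

$$\lambda\Delta(g_k)-\lambda\Delta(f_k^m)\ge\langle e_k^m,g_k-f_k^m\rangle.\tag{A.3}$$

Taking $g_k=f_k^{m-1}$ and expanding the square shows that the update lowered the loss by at least $\frac12\|f_k^m-f_k^{m-1}\|^2$. Thus $L_\lambda(f^m)$ is nonincreasing, and by the Cauchy–Schwarz inequality,

$$\sum_{m\ge1}a_m^2\le2p\,L_\lambda(f^0).\tag{A.4}$$

Fix any feasible $g$. Expanding the square about $f^m$, dropping the quadratic term and applying (A.3) gives

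$$\begin{aligned}
L_\lambda(g)-L_\lambda(f^m)&\ge\sum_k\Big[\lambda\Delta(g_k)-\lambda\Delta(f_k^m)-\langle e^m,g_k-f_k^m\rangle\Big]\\
&\ge\sum_k\langle e_k^m-e^m,g_k-f_k^m\rangle\ \ge\ -a_m\,|g-f^m|.
\end{aligned}$$

By (A.4) and Cauchy–Schwarz, $|g-f^m|\le|g-f^0|+\sum_{j\le m}a_j=O(\sqrt m)$. Also $\liminf_m\sqrt m\,a_m=0$, since $\sum a_m^2$ converges and $\sum1/m$ does not. Therefore $\lim_mL_\lambda(f^m)\le L_\lambda(g)$, which proves the first claim.

Finally, suppose that $\widehat f$ is the only solution, but that $|f^m-\widehat f|\ge\epsilon>0$ for infinitely many $m$. For each such $m$, let $h^m$ be the point of the segment from $\widehat f$ to $f^m$ with $|h^m-\widehat f|=\epsilon$. By convexity, $h^m$ is feasible and $L_\lambda(h^m)\le L_\lambda(f^m)$. A limit point of the bounded sequence $(h^m)$ is then a second solution, a contradiction. ∎
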